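\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\def\proof{\noindent{\sc Proof. }}
\def\eop{\hfill$\Box$\medskip}
\def\real{\mathbb R}
\def\B{\mathcal B}
\def\G{\mathcal G}
\def\FX{\mathcal F_X}
\def\HX{\mathcal H_X}
\def\HY{\mathcal H_Y}
\def\cen{\mathcal G_{Y|X}}
\def\est{\hat{\mathcal G}}
\def\law{\mathcal L}
\def\model{\mathfrak F(\mathcal B)}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\tv{\mathrm{TV}}

\begin{document}

\title{On compactness, regression operator, and estimability of the central $\sigma$-field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regression operator identifies the central $\sigma$-field of nonlinear sufficient dimension reduction, but this does not tell us when that $\sigma$-field can be learned from data. We give a necessary and sufficient condition. Suppose that the marginal distributions are known, that the response takes infinitely many values, and that the regression functions form a bounded subset of a given Banach space of bounded functions, which contains the constants and is dense in $L_2$. Then the central $\sigma$-field has a consistent, possibly randomized, estimator if and only if the unit ball of the space is relatively compact in $L_2$; equivalently, if and only if the space lies in a Hilbert space with compact covariance operator. Consistency refers to convergence of conditional expectations. For algebras whose unit ball is closed in $L_2$, the same holds as soon as the response takes three values. Neither requirement on the response can be weakened. We also settle an open problem of Li, Jones and Artemiou: a Hilbert space continuously embedded in $L_2$ is strongly relatively universal for every $\sigma$-field exactly when it contains all bounded functions modulo constants. Unless the predictor is discrete, this is incompatible with a compact covariance operator.
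\end{abstract}

\section{Introduction}

In this paper we determine which spaces of regression functions allow the central $\sigma$-field to be consistently estimated. The central $\sigma$-field $\cen$, introduced by \citet{lee2013}, is the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent. Generalized Sliced Inverse Regression (GSIR) approaches it through the regression operator $R_{XY}=\Sigma_{XX}^\dagger\Sigma_{XY}$; see \citet{li2017} and \citet{li2018}. \citet{lja2025} recently developed the population theory for an arbitrary Hilbert space $\HX$ that is continuously embedded in $L_2(P_X)$, is dense modulo constants, and has a compact covariance operator $\Sigma_{XX}$. They left open whether denseness implies the strong form of relative universality used by \citet{li2018}.

The step from this theory to estimation is not automatic, because a $\sigma$-field is a discontinuous function of its generators: $h/n$ tends to zero while $\sigma(h/n)=\sigma(h)$. The convergence rates of \citet{li2017} and \citet{choi2026} concern $R_{XY}$ and its eigenfunctions, and do not imply convergence of the generated $\sigma$-fields. \citet{tang2024} point out that accuracy should be measured between $\sigma$-fields, and use a criterion based on conditional expectations of functions of $Y$. Such a criterion does not penalize a $\sigma$-field that is too large.

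Our main result, Theorem \ref{thm:main}, shows that compactness marks the limit of what any method can do. For known marginals, a response with infinitely many values, and an arbitrary dense Banach space $\B$ of bounded functions containing the constants, $\cen$ is estimable over the model defined by $\B$ if and only if $\B$ embeds compactly in $L_2(P_X)$. Necessity is the substantial half. Without compactness, every estimator that is consistent at the finite-rank distributions converges along a subsequence to the whole of $\sigma(X)$, under some distribution whose central $\sigma$-field is strictly smaller.

The closest earlier results concern testing. Following \citet{shah2020}, \citet{boeken2026} ruled out consistent finite-precision tests of conditional independence, and \citet{sutherland2026} ruled out pointwise consistent tests in general. We follow Sutherland's diagonal scheme, in which a distribution is repeatedly replaced by an oscillating one that a fixed sample size cannot distinguish from it. Her oscillations are explicit and are glued together on disjoint sets. An abstract space $\B$ need not permit gluing, rounding, or any other nonlinear operation. Our new tool, Proposition \ref{prop:noise}, shows that noncompactness and completeness alone supply members of $\B$ that act, in total variation, like continuous random noise.

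The paper proceeds as follows. In Section \ref{sec:main}, we state the main theorem and specialize it to the regression operator. In Sections \ref{sec:suff} and \ref{sec:nec}, we prove sufficiency and necessity. In Section \ref{sec:finite}, we treat responses with finitely many values. In Section \ref{sec:ru}, we resolve the open problem on relative universality and discuss the central class. Section \ref{sec:conclusion} summarizes the argument.

\section{Estimability of the central $\sigma$-field}\label{sec:main}

\subsection{Mathematical background and notation}

Let $(\Omega_X,\FX)$ and $(\Omega_Y,\mathcal F_Y)$ be standard Borel spaces. The marginals $P_X$ and $P_Y$ are fixed and known, and a \emph{distribution} is a joint distribution of $(X,Y)$ with these marginals. By the number of values of $Y$ we mean the dimension of $L_2(P_Y)$. We regard sub-$\sigma$-fields of $\sigma(X)$ as sub-$\sigma$-fields of $\FX$, and identify functions and $\sigma$-fields that agree up to null sets. We write $\|\cdot\|_p$ for the norm of $L_p(P_X)$, and $\Pi_\G h=E(h|\G)$.

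\begin{definition}
We say that $\G_n\to\G$ if $\|\Pi_{\G_n}h-\Pi_\G h\|_2\to0$ for every $h\in L_2(P_X)$.
\end{definition}

This is the usual strong convergence of $\sigma$-fields \citep{kudo1974,artstein2001}. It is equivalent to $E[\var(h|\G_n)]\to E[\var(h|\G)]$ for every $h$, so it is the convergence determined by the $\epsilon$-measurability of \citet{lja2025}. Let $S_1=\Omega_X,S_2,\ldots$ enumerate a countable algebra that generates $\FX$, and let $\mathcal Q_m$ be the partition generated by $S_1,\ldots,S_m$, with null cells discarded. The convergence is metrized by
\[
d(\G,\G')=\sum_i2^{-i}\|(\Pi_\G-\Pi_{\G'})1_{S_i}\|_2 .
\]

\begin{definition}
An estimator is a sequence of $\sigma$-fields $\est_n$, depending on an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ and possibly on an independent randomization, such that $\Pi_{\est_n}h$ is measurable for each $h$. It is consistent at $P$ if $d(\est_n,\cen)\to0$ in probability under $P$, and strongly consistent if this holds almost surely.
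\end{definition}

For example, $\sigma(\hat u)$ has the required measurability when $\hat u$ is a random element of $L_2(P_X)^r$, as one sees by dyadic rounding and martingale convergence.

\begin{lemma}\label{lem:lsc}
Let $\G=\sigma(f_1,f_2,\ldots)$, where each $f_j$ is a limit in probability of $\G_n$-measurable functions. Then $\Pi_{\G_n}h\to h$ for every $\G$-measurable $h\in L_2(P_X)$. If, in addition, $\|\Pi_{\G_n}h\|_1\to0$ for every bounded $h$ with $\Pi_\G h=0$, then $\G_n\to\G$.
\end{lemma}

\proof The functions $\phi(f_1,\ldots,f_r)$, with $\phi$ bounded and continuous, are dense among the $\G$-measurable members of $L_2(P_X)$. Each is an $L_2$-limit of $\G_n$-measurable functions, which gives the first assertion. For the second, decompose a bounded $h$ as $\Pi_\G h+(h-\Pi_\G h)$. \eop

\subsection{The model and the main theorem}

\begin{assumption}\label{ass:B}
$\B$ is a Banach space of functions on $\Omega_X$ with $\|f\|_\infty\le\|f\|_\B$. It contains the constants and is dense in $L_2(P_X)$.
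\end{assumption}

Fix functions $g_1,g_2,\ldots$ on $\Omega_Y$, bounded by $1$, whose span is dense in $L_2(P_Y)$ modulo constants. For a distribution $P$, write $(m_Pg)(x)=E[g(Y)|X=x]$. Now $X$ and $Y$ are independent given $\G$ exactly when $m_Pg$ is $\G$-measurable for all $g\in L_2(P_Y)$. Hence, as in the classical construction of a minimal sufficient statistic \citep{bahadur1954},
\begin{equation}\label{eq:central}
\cen=\sigma\{m_Pg:g\in L_2(P_Y)\}=\sigma(m_Pg_1,m_Pg_2,\ldots).
\end{equation}

\begin{definition}
The model $\model$ consists of the distributions $P$ for which every $m_Pg_j$ belongs to $\B$ and $\sup_j\|m_Pg_j\|_\B<\infty$.
\end{definition}

The supremum is unknown and may depend on $P$. Its finiteness plays the role of boundedness of the regression operator.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:B} holds and that $Y$ takes infinitely many values. The following statements are equivalent:
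\begin{enumerate}
\item some estimator is consistent at every $P\in\model$;
\item some estimator is strongly consistent at every $P\in\model$;
\item the unit ball of $\B$ is relatively compact in $L_2(P_X)$;
\item $\B$ is contained in a Hilbert space, continuously embedded in $L_2(P_X)$, whose covariance operator is compact.
\end{enumerate}
\end{theorem}

For necessity we use only a small part of the model. Fix nonzero, mutually orthogonal functions $\psi_1,\psi_2,\ldots\in L_2(P_Y)$ with mean zero and $|\psi_j|\le1$. If $Y$ takes $k<\infty$ values, there are $k-1$ of them. For a sequence $u=(u_j)$ in $\B$, put $|u|=\sum_j\|u_j\|_\B$, padding finite tuples with zeros. Call $u$ \emph{admissible} if $|u|\le1/4$. The \emph{series distribution} $P_u$ is given by
\[
\frac{dP_u}{d(P_X\times P_Y)}(x,y)=1+\sum_j[u_j(x)-Eu_j]\,\psi_j(y).
\]
This density lies in $[1/2,3/2]$, and
\begin{equation}\label{eq:series}
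m_{P_u}g=Eg+\sum_jE(g\psi_j)\,(u_j-Eu_j).
\end{equation}
Thus $P_u\in\model$. Taking $g=\psi_j$ shows that its central $\sigma$-field is $\sigma(u)$. Comparing densities also shows that, for any event $T$ determined by $n$ observations and the randomization,
\begin{equation}\label{eq:lip}
|P_u(T)-P_{u'}(T)|\le n\,|u-u'|.
\end{equation}

\subsection{Consequence for the regression operator}\label{sec:hilbert}

Let $\HX$ and $\HY$ be Hilbert spaces continuously embedded in $L_2(P_X)$ and $L_2(P_Y)$. The covariance operators are defined by $\langle f,\Sigma_{XX}f'\rangle_{\HX}=\cov[f(X),f'(X)]$ and $\langle f,\Sigma_{XY}g\rangle_{\HX}=\cov[f(X),g(Y)]$. The regression operator is defined when $\mathrm{ran}(\Sigma_{XY})\subseteq\mathrm{ran}(\Sigma_{XX})$. In that case $R_{XY}g$ is the solution of least norm of $\Sigma_{XX}f=\Sigma_{XY}g$.

For $f\in\HX+\real$, let $\tilde f$ be the member of $\HX$ of least norm that differs from $f$ by a constant. We associate with $\HX$ the Banach space
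\begin{equation}\label{eq:BH}
\B=(\HX+\real)\cap L_\infty(P_X),\qquad \|f\|_\B=\|f\|_\infty+\|\tilde f\|_{\HX}.
\end{equation}
Its unit ball is closed in $L_2(P_X)$, by weak compactness of balls in $\HX$.

\begin{corollary}\label{cor:hilbert}
Suppose that the bounded members of $\HX$ and $\HY$ are dense in $L_2(P_X)$ and $L_2(P_Y)$ modulo constants, and that $Y$ takes infinitely many values. An estimator that is consistent whenever $R_{XY}$ is defined and compact exists if and only if
\begin{equation}\label{eq:K}
\{f\in\HX:\|f\|_{\HX}\le1,\ \|f\|_\infty\le1\}\ \text{ is relatively compact in } L_2(P_X).
\end{equation}
The same is true with ``defined and bounded'' in place of ``defined and compact''. Condition \eqref{eq:K} holds if $\Sigma_{XX}$ is compact.
\end{corollary}

\proof The space \eqref{eq:BH} satisfies Assumption \ref{ass:B}. The constants $f-\tilde f$ are bounded on its unit ball, so \eqref{eq:K} is equivalent to statement 3. Choose the $g_j$ in the unit ball of $\HY$. By denseness, $\Sigma_{XX}f=\Sigma_{XY}g$ holds exactly when $f-m_Pg$ is constant. A distribution with bounded $R_{XY}$ therefore belongs to $\model$, which gives sufficiency. By \eqref{eq:series}, a series distribution has the compact regression operator $g\mapsto\sum_jE(g\psi_j)\tilde u_j$. Necessity then follows from Theorem \ref{thm:neg} below, which involves only series distributions. Finally, $\Sigma_{XX}=J^*J$, where $J:\HX\to L_2(P_X)$ is given by $Jf=f-Ef$. So $\Sigma_{XX}$ is compact if and only if the embedding of $\HX$ is. \eop

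Two examples illustrate the condition. If $X$ is uniform on the circle and $\|f\|_{\HX}^2=\sum_kw_{|k|}|\hat f(k)|^2$ with $w_k\ge1$, then \eqref{eq:K} holds exactly when $w_k\to\infty$. Thus any amount of smoothness is enough. If instead $X$ is an infinite sequence of independent standard normal variables, such as the standardized scores of a Brownian path, then \eqref{eq:K} fails for the Gaussian Sobolev space of every order. Indeed, the functions $\sin x_k$ are orthogonal and all have the same norms.

\section{Sufficiency of compactness}\label{sec:suff}

Compactness gives a known rate for estimating the regression functions. We round the estimates on a randomly shifted grid, a standard device, whose mesh tends to zero more slowly than that rate.

\begin{proposition}\label{prop:suff}
Under Assumption \ref{ass:B}, and for any number of values of $Y$, statement 3 of Theorem \ref{thm:main} implies statement 2 and is equivalent to statement 4.
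\end{proposition}

\proof Assume statement 3. The projections $\Pi_{\sigma(\mathcal Q_m)}$ converge to the identity uniformly on compact sets. So we can choose $m_1<m_2<\cdots$ such that $\Pi_l=\Pi_{\sigma(\mathcal Q_{m_l})}$ satisfies
\begin{equation}\label{eq:approx}
\|f-\Pi_lf\|_2\le8^{-l}\|f\|_\B\qquad(f\in\B).
\end{equation}
Choose increasing $n_l\ge64^l\,\#\mathcal Q_{m_l}$. Write $f_j=m_Pg_j$ and
\[
\hat f_{jl}=\sum_{C\in\mathcal Q_{m_l}}\frac{1_C}{n_lP_X(C)}\sum_{i\le n_l}g_j(Y_i)1_C(X_i).
\]
Then $E\|\hat f_{jl}-\Pi_lf_j\|_2^2\le\#\mathcal Q_{m_l}/n_l$. Hence $E\|\hat f_{jl}-f_j\|_1\le c_P8^{-l}$, where $c_P=1+\sup_j\|f_j\|_\B$.

Let $V$ be uniform on $[0,1]$ and independent of the data, and put $q_l(t)=2^{-l}\lfloor2^lt+V\rfloor$. The probability that $q_l(s)\ne q_l(t)$ is at most $2^l|s-t|$. Set
\[
\hat z_l=(q_l(\hat f_{jl}))_{j\le l},\qquad z_l=(q_l(f_j))_{j\le l},\qquad \est_n=\sigma(\hat z_l)\quad(n_l\le n<n_{l+1}).
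\]
The random number $\beta_l=P_X(\hat z_l\ne z_l)$ has expectation at most $c_Pl4^{-l}$, so $\beta_l\to0$ almost surely. On that event, the $j$th coordinate of $\hat z_l$ tends to $f_j$ in $P_X$-probability. Let $h$ be bounded with $\Pi_{\cen}h=0$, and let $\phi(\hat z_l)$ be the sign of $\Pi_{\sigma(\hat z_l)}h$, with $|\phi|\le1$. Since $z_l$ is $\cen$-measurable,
\[
\|\Pi_{\sigma(\hat z_l)}h\|_1=\int h\,[\phi(\hat z_l)-\phi(z_l)]\,dP_X\le2\beta_l\|h\|_\infty .
\]
Lemma \ref{lem:lsc} and \eqref{eq:central} give statement 2.

The squared norm $\|f\|_2^2+\sum_l4^l\|f-\Pi_lf\|_2^2$ defines a Hilbert space, which contains $\B$ by \eqref{eq:approx}. Its embedding in $L_2(P_X)$ is the norm limit of the finite-rank maps $\Pi_l$, so its covariance operator is compact. Conversely, under statement 4, the inclusion of $\B$ in the Hilbert space is bounded by the closed graph theorem, and statement 3 follows. \eop

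\section{Necessity of compactness}\label{sec:nec}

Throughout this section Assumption \ref{ass:B} holds and statement 3 fails. We will repeatedly add a regression function whose fine digits reveal almost all of $X$, wait until the estimator responds, and then erase those digits with noise that the available sample cannot detect. The noise has to be a deterministic member of $\B$, and we construct it first.

\subsection{Noise inside a noncompact space}

We consider random vectors $W$ defined jointly with $X$, possibly on an enlarged probability space. For $C\in\FX$, let $\law_C(W)$ be the finite measure $\Pr(X\in C,\,W\in\cdot\,)$. The variation norm is $\|\nu\|_\tv=\sup_{|\phi|\le1}|\int\phi\,d\nu|$.

We say that $W_m\to W$ \emph{stably on $C$} if $\law_{C'}(W_m)\to\law_{C'}(W)$ weakly for every measurable $C'\subseteq C$. We omit $C$ when it is $\Omega_X$. We use two standard facts \citep[Chapter 3]{hausler2015}. A uniformly bounded sequence of functions of $X$ has a stably convergent subsequence. Stable convergence is preserved by adjoining a fixed function of $X$ and by continuous maps.

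\begin{definition}
A sequence $(e_n)$ in the unit ball of $\B$ is oscillating if it converges stably to a variable $\xi$ such that $E(\xi|X)=0$ and the set $A=\{s^2>0\}$ has positive probability, where $s^2(x)=E(\xi^2|X=x)$.
\end{definition}

Such a sequence exists. The unit ball contains a sequence $(f_n)$ whose mutual $L_2$-distances are bounded below, and we may assume that it converges weakly in $L_2(P_X)$. Then $e_n=(f_{2n}-f_{2n+1})/2$ tends weakly to zero, $\inf_n\|e_n\|_2>0$, and any stably convergent subsequence is oscillating. On an atom of $P_X$, weak convergence forces $e_n\to0$. Hence $A$ contains no atoms.

Given an oscillating sequence, let $\xi_{ik}$, for $i\le r$ and $k\ge1$, be conditionally independent copies of $\xi$ given $X$. The \emph{ideal noise} in dimension $r$ is
\[
Z=(Z_1,\ldots,Z_r),\qquad Z_i=\sum_{k\ge1}a_k\xi_{ik},\qquad a_k=\frac1{k(k+1)}.
\]
Note that $\sum_ka_k=1$, $E(Z|X)=0$, and $Z=0$ outside $A$. The slow decay of $a_k$ makes $Z$ continuous on $A$, however singular $\xi$ may be.

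\begin{lemma}\label{lem:density}
Given $X=x\in A$, every tail $\sum_{k\ge k_0}a_k\xi_{ik}$ has a Lebesgue density, which can be chosen jointly measurable in $x$ and its argument.
\end{lemma}

\proof Let $\varphi_x$ be the conditional characteristic function of $\xi$. We have $|\xi|\le1$, and $\cos y\le1-y^2/3$ for $|y|\le2$. Therefore, for $|t|\le1$,
\[
|\varphi_x(t)|^2=E[\cos t(\xi_{11}-\xi_{12})\,|\,X=x]\le1-2t^2s^2(x)/3 .
\]
For $|t|\ge k_0^2$, the characteristic function of the tail is thus bounded in modulus by
\[
\exp\Big(-\frac{s^2(x)t^2}3\sum_{k\ge|t|^{1/2}}a_k^2\Big)\le\exp\big(-c\,s^2(x)|t|^{1/2}\big),
\]
where $c>0$ is an absolute constant. This is integrable, and Fourier inversion applies. \eop

The second part of the next lemma is a conditional version of a stability phenomenon studied by \citet{bryc1992}.

\begin{lemma}\label{lem:smooth}
Let $Z'$ have a jointly measurable conditional density $\rho_x$ on $\real^r$ given $X=x\in C$. Suppose that, given $X$, it is independent of $W$ and of each $W_m$.
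\begin{enumerate}
\item If $W_m\to W$ stably on $C$, then $\|\law_C(W_m+Z')-\law_C(W+Z')\|_\tv\to0$.
\item If $\law_C(W)$ is absolutely continuous, then $\|\law_C(W+\tau Z')-\law_C(W)\|_\tv\to0$ as $\tau\downarrow0$.
\end{enumerate}
\end{lemma}

\proof Since $L_1(\real^r)$ is separable, we can make $\int_C\|\rho_x-\rho'_x\|_{L_1}dP_X(x)$ arbitrarily small with a map $x\mapsto\rho'_x$ that takes finitely many values, each a bounded continuous probability density. Replacing $\rho$ by $\rho'$ changes each measure above by at most this integral, uniformly in $m$ and $\tau$. After splitting $C$, we may therefore assume that $\rho_x$ is a single bounded continuous density $\rho$. In part 1, the densities of $\law_C(W_m)*\rho$ then converge pointwise, and Scheff\'e's lemma applies. Part 2 is the convergence of approximate identities in $L_1(\real^r)$. \eop

We now show that the ideal noise can be imitated inside $\B$. The idea that a sparse subsequence behaves like a conditionally i.i.d.\ sequence is the subsequence principle \citep{aldous1977}. Weak approximation would not be enough here, since arbitrarily fine digits can carry information. We obtain approximation in variation by a Lindeberg replacement, in which the terms not yet replaced smooth the term being replaced.

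\begin{proposition}\label{prop:noise}
Let $Z$ be the ideal noise in dimension $r$ of an oscillating sequence, and let $u\in\B^r$ and $\tau>0$. There are $N^{(m)}\in\B^r$, with all coordinates in the unit ball of $\B$, such that:
\begin{enumerate}
\item $\law_A(u+\tau N^{(m)})$ is absolutely continuous for every $m$;
\item $\|\law_C(u+\tau N^{(m)})-\law_C(u+\tau Z)\|_\tv\to0$ for every measurable $C\subseteq A$;
\item $\phi(u+\tau N^{(m)})\to E[\phi(u+\tau Z)|X]$ weakly in $L_2(P_X)$ for every continuous $\phi$.
\end{enumerate}
\end{proposition}

\proof Fix $m$, and put $C_p=A\cap S_p$ for $p\le m$. List the pairs $(i,k)$ with $k$ nondecreasing. Starting from $W_0=u+\tau Z$, we replace the variables $\xi_{ik}$ one at a time by functions $e_{n(i,k)}(X)$. Suppose that $l$ replacements have produced $W_l$, and that $(i,k)$ is the next pair. With $\mathbf b_i$ the $i$th coordinate vector,
\[
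W_l=w(X)+\tau a_k\xi_{ik}\mathbf b_i+Z',
\]
where $w$ collects $u$ and the replaced terms, and $Z'$ collects the later terms. Given $X$, the coordinates of $Z'$ are independent of each other and of $\xi_{ik}$. By Lemma \ref{lem:density}, $Z'$ has a conditional density on $A$. In particular, $\law_A(W_l)$ is absolutely continuous.

As $n\to\infty$, $w+\tau a_ke_n\mathbf b_i$ converges stably to $w+\tau a_k\xi_{ik}\mathbf b_i$. By part 1 of Lemma \ref{lem:smooth}, we can choose $n(i,k)\ge m$ such that the resulting vector $W_{l+1}$ satisfies
\[
\|\law_{C_p}(W_{l+1})-\law_{C_p}(W_l)\|_\tv\le2^{-l-1}/m\qquad(p\le m).
\]
Put $N_i^{(m)}=\sum_ka_ke_{n(i,k)}$. Since $\B$ is complete, this belongs to its unit ball. Moreover, $W_l\to u+\tau N^{(m)}$ almost surely. The measures $\law_{C_p}(W_l)$ form a Cauchy sequence in variation, so they converge in variation to their weak limit $\law_{C_p}(u+\tau N^{(m)})$. Since $C_1=A$, this proves part 1. It also gives
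\[
\|\law_{C_p}(u+\tau N^{(m)})-\law_{C_p}(u+\tau Z)\|_\tv\le1/m\qquad(p\le m).
\]
Part 2 follows, because $\|\law_C(W)-\law_{C'}(W)\|_\tv\le P_X(C\triangle C')$ for every $W$.

Finally, $\|1_{A^c}e_n\|_2\to0$ and $n(i,k)\ge m$, so $1_{A^c}N^{(m)}\to0$ in $L_2$. Together with part 2, this shows that the integrals of $\phi(u+\tau N^{(m)})$ over each measurable set converge to the required limit. These functions are uniformly bounded, which proves part 3. \eop

\subsection{Revealing and masking}

Split $A$ into disjoint sets $A_0$ and $A_1$ of equal probability $\alpha>0$. The quantity
\[
\Delta(W)=\|\law_{A_0}(W)-\law_{A_1}(W)\|_\tv
\]
measures how well $W$ distinguishes them. It is unchanged by one-to-one measurable transformations of $W$.

\begin{definition}
A tuple $u\in\B^r$ is masked if $|u|<1/4$, $\law_A(u)$ is absolutely continuous, and $\Delta(u)<\alpha$. The empty tuple is regarded as masked.
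\end{definition}

The conditional law of the noise depends on $x$, so the noise itself carries information about $X$. This information must not accumulate over the stages. To prevent that, we make each new function approximately uniform on $A$, and keep the noise small relative to it.

\begin{lemma}\label{lem:step}
Let $u\in\B^r$ be masked and $\eta>0$. There are an admissible $u^*\in\B^{r+1}$ with $d(\sigma(u^*),\FX)<\eta$, and masked tuples $u^{(m)}\in\B^{r+1}$ with $|u^{(m)}-u|<\eta$, such that $u^{(m)}\to u^*$ weakly in $L_2(P_X)^{r+1}$.
\end{lemma}

\proof We may assume $|u|+\eta<1/4$. Let $Z$ be the ideal noise in dimension $r+1$, and let $U$ be uniform on $[0,1]$ and independent of $(X,Z)$. Then $\law_A(u,U)$ is absolutely continuous and $\Delta(u,U)=\Delta(u)<\alpha$. By part 2 of Lemma \ref{lem:smooth}, we can fix $0<\tau<\eta/(2r+2)$ with
\begin{equation}\label{eq:tau}
\Delta\big((u,U)+\tau Z\big)<\alpha .
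\end{equation}

For each $k$ and each $C\in\mathcal Q_k$, divide $C\cap A$ into $k$ parts of equal probability. Let $v_k'$ be constant on each part, with value in $((i-1)/k,i/k)$ on the $i$th part. Let it also be constant on each $C\setminus A$, and choose all these values distinct. Then $\sigma(v_k')\supseteq\sigma(\mathcal Q_k)$. Also $v_k'\to U$ stably on $A$, as one checks first on the sets $A\cap S_p$. By denseness and Lemma \ref{lem:lsc}, there are $v_k\in\B$ with
\[
\|v_k-v_k'\|_2\le1/k,\qquad d(\sigma(v_k),\FX)\le2^{-k}+1/k.
\]
Hence $(u,v_k)\to(u,U)$ stably on $A$. By \eqref{eq:tau} and part 1 of Lemma \ref{lem:smooth}, some $v=v_k$ satisfies
\[
d(\sigma(v),\FX)<\eta,\qquad\Delta\big((u,v)+\tau Z\big)<\alpha .
\]

Choose $0<\lambda\le1$ with $\lambda\|v\|_\B<\eta/2$, and put $u^*=(u,\lambda v)$. Since $d(\G,\FX)$ decreases as $\G$ grows, $u^*$ is as required. Apply Proposition \ref{prop:noise} to $(u,v)$, and let $u^{(m)}$ be $(u,v)+\tau N^{(m)}$ with its last coordinate multiplied by $\lambda$. Then $|u^{(m)}-u|\le(r+1)\tau+\lambda\|v\|_\B<\eta$. Parts 1 and 2 of the proposition show that $u^{(m)}$ is masked for all large $m$, and part 3 gives the weak convergence. \eop

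The next lemma is the diagonal argument; compare \citet[Lemma 4.2 and Section 6]{sutherland2026}.

\begin{lemma}\label{lem:diag}
Let $D$ be a nonnegative continuous function on $\sigma$-fields. Let $\mathcal M$ be a nonempty set of admissible finite tuples, each with $\Delta\le\alpha$. Suppose that, for every $u\in\mathcal M$ and $\eta>0$, there is an admissible finite tuple $u^*$ such that
\begin{enumerate}
\item $D(\sigma(u^*))<\eta$;
\item $u^*$ is a weak limit of tuples $u^{(m)}\in\mathcal M$ of the same length as $u^*$, with $|u^{(m)}-u|<\eta$.
\end{enumerate}
If $\est_n$ is consistent at all these $P_{u^*}$, then there are $u^\infty$ in the $|\cdot|$-closure of $\mathcal M$ and $n_1<n_2<\cdots$ such that, under $P_{u^\infty}$, $A_0\notin\cen$ and $D(\est_{n_j})\to0$ almost surely.
\end{lemma}

\proof In condition 2, the densities of $P_{u^{(m)}}$ are uniformly bounded and converge weakly in $L_2(P_X\times P_Y)$ to that of $P_{u^*}$. Testing against product functions shows that their $n$-fold tensor powers also converge weakly. Thus $P_{u^{(m)}}(T)\to P_{u^*}(T)$ for every event $T$ determined by $n$ observations and the randomization.

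Start with any $u^0\in\mathcal M$ and $n_0=1$. At stage $j$, apply the hypothesis to $u^{j-1}$ with $\eta_j=2^{-j}/n_{j-1}$. By consistency, there is $n_j>n_{j-1}$ such that $T_j=\{D(\est_{n_j})\ge\eta_j\}$ satisfies $P_{u^*}(T_j)<\eta_j$. By the first paragraph, there is $u^j\in\mathcal M$ with
\[
|u^j-u^{j-1}|<\eta_j,\qquad P_{u^j}(T_j)<\eta_j.
\]
The $u^j$ converge to an admissible $u^\infty$, and $|u^\infty-u^j|\le2^{-j}/n_j$. By \eqref{eq:lip}, $P_{u^\infty}(T_j)\le2^{1-j}$. The Borel--Cantelli lemma gives $D(\est_{n_j})\to0$ almost surely.

The variation norm does not increase under projection, and it is lower semicontinuous under weak convergence. Hence $\Delta(u_1^\infty,\ldots,u_r^\infty)\le\alpha$ for every $r$. Because $A_0$ and $A_1$ have equal probability, this implies
\[
|P_X(S\cap A_0)-P_X(S\cap A_1)|\le\alpha/2
\]
for all $S\in\bigcup_r\sigma(u_1^\infty,\ldots,u_r^\infty)$. By approximation, it holds for all $S\in\sigma(u^\infty)=\cen$. For $S=A_0$ the left-hand side is $\alpha$, so $A_0\notin\cen$. \eop

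\begin{theorem}\label{thm:neg}
Suppose that Assumption \ref{ass:B} holds, that $Y$ takes infinitely many values, and that the unit ball of $\B$ is not relatively compact in $L_2(P_X)$. Let $\est_n$ be consistent at every series distribution with finitely many terms. Then there are a series distribution and $n_1<n_2<\cdots$ for which
\[
\cen\ne\FX,\qquad\text{but}\qquad\est_{n_j}\to\FX\quad\text{almost surely}.
\]
\end{theorem}

\proof By Lemma \ref{lem:step}, Lemma \ref{lem:diag} applies to the set of masked tuples and $D(\G)=d(\G,\FX)$. \eop

Theorem \ref{thm:neg} shows that statement 1 of Theorem \ref{thm:main} implies statement 3. Together with Proposition \ref{prop:suff}, it completes the proof of Theorem \ref{thm:main}.

\section{Responses with finitely many values}\label{sec:finite}

\subsection{Three values suffice for algebras}

Suppose that $\B$ is closed under multiplication. It is then strongly relatively universal for every $\sigma$-field generated by its own members, since it contains the polynomials in those members. We can now revise a single function at each stage, using its square to do the revealing.

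\begin{theorem}\label{thm:algebra}
Suppose that $\B$ satisfies Assumption \ref{ass:B}, is closed under multiplication, and has a unit ball that is closed in $L_2(P_X)$. If $Y$ takes at least three values, then the four statements of Theorem \ref{thm:main} are equivalent. When they fail, no estimator is consistent at all series distributions with two terms.
\end{theorem}

\proof By Proposition \ref{prop:suff}, it suffices to prove the last assertion when statement 3 fails. We use the notation of Section \ref{sec:nec}. The closed graph theorem and uniform boundedness give $M\ge1$ with $\|ff'\|_\B\le M\|f\|_\B\|f'\|_\B$. Put $\gamma=1/(1+M)$ and
\[
\mathcal M=\{\gamma(w,w^2):w\in\B\text{ is masked}\},\qquad D(\G)=\|1_{A_0}-\Pi_\G1_{A_0}\|_2 .
\]
The set $\mathcal M$ is nonempty by Lemma \ref{lem:step} with $r=0$. Its members are admissible and have $\Delta<\alpha$. We verify the hypothesis of Lemma \ref{lem:diag} for a masked $w$ and $\eta>0$.

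Choose $b_k\in\B$ converging to $1_{A_0}$ in $L_2(P_X)$. By adding small constants, we may assume that $b_k\ne0$ almost surely. Then $b_k^2s^2\to1_{A_0}s^2$ in probability, and $A_0=\{1_{A_0}s^2>0\}$. By Lemma \ref{lem:lsc}, some $b=b_k$ satisfies $D(\sigma(b^2s^2))<\eta$. Rescale it so that $\|b\|_\B\le1/M$. The sequence $(be_n)$ is oscillating with the same set $A$. Its one-dimensional ideal noise $Z$ satisfies $E(Z^2|X)=\kappa b^2s^2$, where $\kappa=\sum_ka_k^2$.

By part 2 of Lemma \ref{lem:smooth}, we can choose $\tau>0$ so small that $\Delta(w+\tau Z)<\alpha$. We also require that $\|w\|_\B+\tau<1/4$, and that $|\gamma(w',w'^2)-\gamma(w,w^2)|<\eta$ whenever $\|w'-w\|_\B\le\tau$. By Proposition \ref{prop:noise}, the functions $w_m=w+\tau N^{(m)}$ are masked for large $m$, and
\[
\gamma(w_m,w_m^2)\to u^*=\gamma(w,\ w^2+\tau^2\kappa b^2s^2)\quad\text{weakly}.
\]
Balls of $\B$ are convex and closed in $L_2(P_X)$, hence weakly closed. Thus $u^*$ belongs to $\B^2$, and $|u^*|\le\gamma(1/4+M/16)\le1/4$. Since $\sigma(u^*)\supseteq\sigma(b^2s^2)$, we have $D(\sigma(u^*))<\eta$.

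If an estimator were consistent at all series distributions with two terms, Lemma \ref{lem:diag} would now give one such distribution with $D(\cen)>0$ and $D(\est_{n_j})\to0$. This is a contradiction. \eop

\subsection{Sharpness of the conditions on the response}

\begin{theorem}\label{thm:sharp}
Let $X$ be an infinite sequence of independent uniform variables on $[0,1]$.
\begin{enumerate}
\item There is a space $\B$ satisfying Assumption \ref{ass:B} for which statement 3 of Theorem \ref{thm:main} fails, while statement 2 holds for every $Y$ with finitely many values.
\item There is a space $\B$ satisfying the conditions of Theorem \ref{thm:algebra} for which statement 3 fails, while statement 2 holds for every $Y$ with two values.
\end{enumerate}
\end{theorem}

\proof Both spaces have the form
\[
\B=\Big\{f=c_0+\sum_{k\ge1}c_kh_k:\ \|f\|_\B=\sum_{k\ge0}|c_k|<\infty\Big\}.
\]
Here the $h_k$ are smooth functions of finitely many coordinates, with $|h_k|\le1$ and uniformly bounded first partial derivatives. They tend weakly to zero in $L_2(P_X)$, and the coefficients of $f$ are unique. The map from $\ell_1$ to $L_2(P_X)$ is therefore weak$^*$-to-weak continuous, and the unit ball of $\B$ is closed in $L_2(P_X)$. We first construct an estimator for any such space.

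\smallskip\noindent\emph{Step 1: estimation in norm.} Let $f_1,f_2,\ldots$ be the finitely many conditional probabilities $\Pr(Y=y_j|X)$. They belong to $\B$ and generate $\cen$. The map $\theta(f)=(2^{-i}E(f1_{S_i}))_i\in\ell_2$ is injective. By Hoeffding's inequality, the sample mean $\hat\theta_j$ of $1_{\{Y=y_j\}}(2^{-i}1_{S_i}(X))_i$ estimates $\theta(f_j)$ with error $O(n^{-1/3})$ almost surely.

Within a fixed countable dense subset of $\B$, consider the functions $f$ with $\|\theta(f)-\hat\theta_j\|<n^{-1/4}$. Let $\hat f_j$ be the first whose norm is within $1/n$ of the infimum of their norms, or zero if there is none. Almost surely, $\limsup_n\|\hat f_j\|_\B\le\|f_j\|_\B$, and every weak$^*$ cluster point of the coefficient sequences represents $f_j$. In $\ell_1$, coordinatewise convergence and this norm inequality imply norm convergence. So $\hat f_j\to f_j$ in $\B$.

Let $\hat I$ be the first index set of largest size for which the Gram determinant of $\theta(1)$ and $(\hat\theta_j)_{j\in\hat I}$ exceeds $n^{-1/4}$, or the empty set if there is none. Almost surely, $\hat I$ eventually equals a fixed set $I$ such that $1$ and $(f_j)_{j\in I}$ form a basis of the span of $1,f_1,f_2,\ldots$. Define $\est_n=\sigma(\hat f_j:j\in\hat I)$.

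\smallskip\noindent\emph{Step 2: continuity.} We claim that if $u_n\to u$ in $\B^r$, and the matrix of first partial derivatives of $u$ has rank $r$ almost everywhere, then $\sigma(u_n)\to\sigma(u)$. First, for every $h\in L_1(P_X)$,
\begin{equation}\label{eq:image}
\|(hP_X)\circ u_n^{-1}-(hP_X)\circ u^{-1}\|_\tv\to0 .
\end{equation}
This is a known type of result \citep{alexandrova1999}, and we recall the argument. Partition $\Omega_X$ according to the first nonzero $r\times r$ minor, and condition on the remaining coordinates. By dominated convergence, it suffices to treat maps $F_n\to F$ in $C^1((0,1)^r;\real^r)$ and $h$ supported on $\{\det DF\ne0\}$. By linearity and approximation in $L_1$, we may take $h$ continuous, nonnegative, and compactly supported in a small ball on which $F$, and $F_n$ for large $n$, are diffeomorphisms. The image densities $(h/|\det DF_n|)\circ F_n^{-1}$, extended by zero, converge pointwise. Scheff\'e's lemma gives \eqref{eq:image}.

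If $h$ is bounded and $\Pi_{\sigma(u)}h=0$, the second measure in \eqref{eq:image} is zero, and the norm of the first is $\|\Pi_{\sigma(u_n)}h\|_1$. Lemma \ref{lem:lsc} proves the claim. Thus $\est_n$ is strongly consistent whenever $(f_j)_{j\in I}$ satisfies the rank condition.

\smallskip\noindent\emph{Step 3: the first space.} Let $(p_k)$ be a sequence of polynomials dense in $L_2(P_X)$. Choose even indices $i_1<i_2<\cdots$ such that $p_1,\ldots,p_k$ involve only coordinates below $i_k$. The functions $q_k=p_k+x_{i_k}/k$ are again dense. The matrix $M_K(x)=(\partial_{i_l}q_k(x))_{l,k\le K}$ is triangular, with bounded entries and diagonal entries $1/k$. So there is $\gamma_K>0$ such that $|M_K(x)z|_\infty\ge\gamma_K|z|_\infty$ for all $x$ and $z$. Choose $\epsilon_k>0$ such that $\epsilon_kq_k$ and its first partial derivatives are bounded by $k^{-1}\min(1,\gamma_1,\ldots,\gamma_{k-1})$. Let the generators of $\B$ be the functions $\epsilon_kq_k$ and the functions $x_i-1/2$ with $i$ odd.

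Suppose that all first partial derivatives of
\[
f=c_0+\sum_kc_k\epsilon_kq_k+\sum_{i\text{ odd}}c_i'(x_i-1/2)
\]
vanish at one point. The derivatives in directions $i_1,\ldots,i_K$ give
\[
\gamma_K\max_{1\le k\le K}|c_k\epsilon_k|\le\gamma_K\sum_{k>K}|c_k|.
\]
Letting $K\to\infty$ yields $c_k=0$ for all $k\ge1$. The odd directions then yield $c_i'=0$. Since $f$ is continuous, this proves uniqueness of the coefficients. It also shows that functions which are linearly independent modulo constants have linearly independent gradients at every point. So the rank condition always holds. The functions $x_i-1/2$ show that statement 3 fails.

\smallskip\noindent\emph{Step 4: the second space.} Let the generators be $e^{-|\omega|}\cos(2\pi\omega\cdot x)$ and $e^{-|\omega|}\sin(2\pi\omega\cdot x)$. Here $\omega$ ranges, up to sign, over the nonzero finitely supported integer sequences, and $|\omega|=\sum_i|\omega_i|$. The generators are orthogonal, and the product of any two has norm at most $1$. Thus $\B$ is a dense algebra. The functions $\cos2\pi x_i$ show that statement 3 fails.

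If $f\in\B$ is not constant, some $\partial_if$ is not almost surely zero. This derivative is real analytic in each coordinate, so every one-dimensional coordinate section of its zero set has measure $0$ or $1$. The indicator of the zero set therefore does not depend, almost surely, on any coordinate. It is then constant, and the zero set is null. For a response with two values, $I$ has at most one element, so the rank condition holds. \eop

\section{Relative universality and the central class}\label{sec:ru}

\subsection{The open problem of \citet{lja2025}}

Let $(\HX)_\G$ denote the set of $\G$-measurable members of $\HX$. The space $\HX$ is \emph{strongly relatively universal} for $\G$ if $(\HX)_\G$ is dense, modulo constants, among the $\G$-measurable members of $L_2(P_X)$. The open problem asks whether denseness of $\HX$ modulo constants implies this for every $\G$.

We use a theorem of \citet{seever1968}; see also \citet[Section I.3]{diestel1977}. It states that a bounded linear operator from a Banach space into the space of bounded measurable functions on a measurable space is surjective if its range contains all indicators of measurable sets.

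\begin{theorem}\label{thm:ru}
A Hilbert space $\HX$, continuously embedded in $L_2(P_X)$, is strongly relatively universal for every $\G$ if and only if $L_\infty(P_X)\subseteq\HX+\real$. If this holds and $P_X$ is not discrete, then:
\begin{enumerate}
\item $\Sigma_{XX}$ is not compact;
\item for a response with at least three values, and any Hilbert space $\HY$ continuously embedded in $L_2(P_Y)$, no estimator is consistent at all distributions whose regression operator is defined and has rank at most two.
\end{enumerate}
\end{theorem}

\proof The inclusion is sufficient, because bounded $\G$-measurable functions are dense among the square-integrable ones. Conversely, take $\G=\sigma(1_S)$ with $0<P_X(S)<1$. The $\G$-measurable functions form a one-dimensional space modulo constants, so $1_S\in\HX+\real$. Let $\B$ be as in \eqref{eq:BH}. The bounded measurable functions whose equivalence classes lie in $\B$ form a Banach space under $\sup|f|+\|f\|_\B$. This space contains all indicators. By Seever's theorem, it contains all bounded measurable functions.

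In this case $\B=L_\infty(P_X)$, with an equivalent norm by the open mapping theorem. A Rademacher sequence on the nonatomic part of $P_X$ shows that its unit ball is not relatively compact. This proves part 1. Part 2 follows from Theorem \ref{thm:algebra} and \eqref{eq:series}. \eop

Thus the answer to the open problem is negative for every space with a compact covariance operator, as soon as $X$ is not discrete.

\subsection{The central class in the Hilbert norm}

The target of GSIR is often described as the central class $\mathfrak S_{Y|X}=(\HX)_{\cen}$. Compactness does not make this subspace estimable in the geometry of $\HX$. The proof uses the classical Baire category obstruction to consistency; compare \citet{lecam1960}.

\begin{proposition}
Let $X$ be uniform on $[-1,1]$, let $\HX$ be the Sobolev space of any integer order at least one, and let $Y$ take at least three values. Let $\vartheta$ be the distance in $\HX$ from the function $x\mapsto x$ to $\mathfrak S_{Y|X}$. No sequence of statistics converges in probability to $\vartheta$ under every series distribution with two terms.
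\end{proposition}

\proof Let $\mathcal V$ be the closure in $\HX$ of the smooth odd functions that vanish near $1/2$. For a small fixed $\gamma>0$ and $v$ in the open unit ball of $\mathcal V$, consider $P_u$ with $u=\gamma(x^2,v)$.

If $v$ vanishes near $1/2$, every $f\in\mathfrak S_{Y|X}$ satisfies $f(1/2)=f(-1/2)$. Evaluations are bounded in $\HX$, so $\vartheta\ge c$ for some $c\in(0,1)$ that does not depend on $v$. If $v\ne0$ almost everywhere, then $(x^2,v(x))$ determines $x$, and $\vartheta=0$. Functions of the first kind are dense in $\mathcal V$ by definition. So are those of the second kind. Indeed, a rapidly convergent sum of odd bump functions gives $w\in\mathcal V$ that is nonzero almost everywhere, and $v+tw$ shares this property for all but countably many $t$.

Thus $\min(\vartheta,1)$ has no point of continuity as a function of $v$. If a consistent sequence existed, we could truncate it to $[0,1]$ and take expectations. By \eqref{eq:lip}, this would express $\min(\vartheta,1)$ as a pointwise limit of continuous functions on an open subset of a Banach space, contradicting Baire's theorem. \eop

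In the same setting, $\cen$ is strongly consistently estimable by Proposition \ref{prop:suff}.

\section{Conclusion}\label{sec:conclusion}

We have characterized the function spaces over which the central $\sigma$-field can be learned. The main result can be stated as follows.
\begin{quote}
\emph{Suppose that the marginals are known, that $Y$ takes infinitely many values, and that $\B$ satisfies Assumption \ref{ass:B}. Then $\cen$ is consistently estimable over $\model$ if and only if $\B$ lies in a Hilbert space, continuously embedded in $L_2(P_X)$, whose covariance operator is compact.}
\end{quote}
The two standing assumptions of the theory of GSIR play opposite roles in the proof. Denseness allows one regression function to encode nearly all of $X$ in its fine digits. Noncompactness allows those digits to be erased without detection. Compactness prevents this, because it tells us how many digits of an estimated regression function can be trusted. Strong relative universality for all $\sigma$-fields requires so rich a space that compactness is lost whenever $X$ is not discrete.

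One question remains open. For a response with finitely many values, compactness is sufficient, and it is necessary under the conditions of Theorem \ref{thm:algebra}. Theorem \ref{thm:sharp} shows that it is not necessary in general, and we do not know a comparably simple condition that covers every space in that case.

\end{document}
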